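# Nonergodic rates for the inexact golden ratio primal-dual algorithm with linesearch: a sharp stepsize threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Liu, Qiu and Chen asked for a nonergodic convergence rate for their inexact golden ratio primal-dual algorithm with linesearch (IP-GRPDAL). We show that the answer depends on how far the trial stepsizes may grow. If they are capped by a nondecreasing sequence $b_k$, the worst-case gap of the $N$-th iterate tends to zero if and only if $b_N=o(\sqrt N)$. In that case the gap is $O((b_N/\sqrt N)^\kappa)$, where $\kappa>0$ does not depend on the linear operator, the cap or the dimension. In particular, every constant cap gives a polynomial rate, even with inexact proximal steps. Without a cap, a linear program in two variables produces a gap of constant size at an arbitrarily late iteration. For large constant caps, the worst-case rate is polynomially slower than $N^{-1/2}$. The upper bound rests on a general estimate, valid for arbitrary stepsizes, in which one residual controls a weighted mean square of the later ones.

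## 1 Introduction

Let $X$ and $Y$ be finite-dimensional Euclidean spaces, let $f:X\to(-\infty,+\infty]$ and $g:Y\to(-\infty,+\infty]$ be proper closed convex functions, and let $A:X\to Y$ be linear. We study the saddle point problem
$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y).\tag{1.1}$$

A standard method for (1.1) is the primal-dual algorithm (PDA) of Chambolle and Pock [3], whose stepsizes are restricted by $\|A\|$. Malitsky and Pock [11] replaced this restriction by a linesearch. Using the convex combination technique of Malitsky [10], Chang and Yang [4] introduced the golden ratio primal-dual algorithm
$$\begin{cases}z^k=\frac{\phi-1}{\phi}x^{k-1}+\frac1\phi z^{k-1},\\ x^k=\operatorname{Prox}_{\tau f}(z^k-\tau A^*y^{k-1}),\\ y^k=\operatorname{Prox}_{\sigma g}(y^{k-1}+\sigma Ax^k).\end{cases}$$
Chang, Yang and Zhang [5] added a linesearch in the dual variable. Fang et al. [7] then allowed matrix norms and inexact proximal steps of the kind studied by Rasch and Chambolle [12], obtaining IP-GRPDAL. Without strong convexity, the rates in [5, 7, 11] concern averages of the iterates. Finding a nonergodic rate for IP-GRPDAL is the open problem posed at the end of [7].

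With fixed stepsizes, the last iterate of PDA converges at the rate $O(N^{-1/2})$ [6, 9]. The same holds for the extragradient method [2], including recent adaptive versions that enforce two local Lipschitz conditions [14]. These proofs use a residual that decreases along the iteration. Faster nonergodic rates are available for redesigned methods; see, for example, [16]. The linesearch of [5, 7] examines $A^*$ in only one direction per trial. It can therefore accept stepsizes far outside the fixed-step stability range, and the residual can increase.

Let $b_k\in(0,+\infty]$ be a nondecreasing cap on the trial stepsize at iteration $k$. Our contributions are the following.

- **A nonergodic rate.** Whenever $b_N\le\sqrt N$, the gap of the last iterate is $O((b_N/\sqrt N)^\kappa)$ (Theorem 3.5). The cap need not be related to $\|A\|$, and no strong convexity or error bound is assumed. To our knowledge this is the first such rate for the methods of [5, 7].
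- **A sharp threshold.** The worst-case gap is at least of order $\min\{1,b_{\lfloor N/2\rfloor}/\sqrt N\}$ (Theorem 4.2). Hence a uniform nonergodic rate exists exactly when $b_N=o(\sqrt N)$. The uncapped method of [5] has none, even on linear programs in two variables (Theorem 4.1).
- **A polynomial cost of the linesearch.** For large constant caps the worst-case gap is at least of order $N^{-1/2+\kappa'}$, with $\kappa'>0$ (Theorem 4.4).

The use of earlier iterates as comparison points comes from last-iterate analyses of subgradient methods [13, 17]. The role of $\sum_k\tau_k^2$ is familiar from the exact proximal point method [1, 8]. Our examples use interpolation by indicator functions of convex hulls, as in [15].

Section 2 fixes the notation. Section 3 states the algorithm and proves the upper bound, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Preliminaries

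For $w=(x,y)$ and $w'=(x',y')$ in $\operatorname{dom}f\times\operatorname{dom}g$, put
$$\Phi(w,w')=L(x,y')-L(x',y).$$
This function is antisymmetric, and convex in its first argument. Given a saddle point $\bar w=(\bar x,\bar y)$, define
$$G(w)=\Phi(w,\bar w),\qquad \operatorname{Gap}(w)=\sup\{\Phi(w,w'):\|x'-\bar x\|\le1,\ \|y'-\bar y\|\le1\}.$$
The measure used in [5, 7] is $G$, and $0\le G\le\operatorname{Gap}$. We prove upper bounds for $\operatorname{Gap}$ and lower bounds for $G$, so every result holds for both.

**Definition 2.1** ([12]). A point $x$ is a type-2 approximation of $\operatorname{Prox}_{\tau h}(z)$ with precision $\varepsilon\ge 0$, written $x\approx^\varepsilon\operatorname{Prox}_{\tau h}(z)$, if
$$\tau\big(h(x)-h(x')\big)\le\langle x-z,x'-x\rangle+\tau\varepsilon\qquad\text{for all }x'.$$

The method of [7] uses fixed positive definite matrices $S,T$ and a stepsize ratio $\beta$. The substitution $x\mapsto S^{1/2}x$, $y\mapsto(T/\beta)^{1/2}y$ reduces its proximal steps to the case $S=I$, $T=I$, $\beta=1$. We work in these coordinates.

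**Assumption 2.2.** We have $\|A\|\le1$ and $\|(x^0,y^0)-\bar w\|\le1$. The tolerances $\varepsilon_k$ are nonincreasing and $\sum_{k\ge1}b_k\varepsilon_k\le1$, with $\infty\cdot0=0$.

The three bounds by $1$ are normalizations. If they are $M$, $R$ and $R^2$ instead, divide the variables by $R$, divide $L$ and the tolerances by $MR^2$, and multiply the stepsizes by $M$. For a constant cap, the tolerances $O(k^{-\alpha})$ with $\alpha>1$ considered in [7] are therefore covered.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the parameters $\phi,\eta,\mu,\tau_0$ below. Their values may change from line to line.

## 3 Algorithm and convergence properties

### 3.1 The algorithm and basic estimates

> **Algorithm 1** (IP-GRPDAL with capped trial stepsizes)
>
> **1.** Choose $x^0=z^0$, $y^0$, $\phi\in(1,\frac{1+\sqrt5}2)$, $\eta,\mu\in(0,1)$ and $0<\tau_0\le b_1\le b_2\le\dots\le+\infty$. Set $a=1-1/\phi$, $\psi=(1+\phi)/\phi^2>1$ and $k=1$.
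>
> **2.** Compute
> $$z^k=ax^{k-1}+(1-a)z^{k-1},\qquad x^k\approx^{\varepsilon_k}\operatorname{Prox}_{\tau_{k-1}f}(z^k-\tau_{k-1}A^*y^{k-1}).$$
>
> **3.** Set $\tau_k=\min\{\psi\tau_{k-1},b_k\}$.
>
> **3.a.** Compute $y^k\approx^{\varepsilon_k}\operatorname{Prox}_{\tau_kg}(y^{k-1}+\tau_kAx^k)$.
>
> **3.b.** Accept the trial if
> $$\tau_k\tau_{k-1}\|A^*(y^k-y^{k-1})\|^2\le\eta^2\phi\|y^k-y^{k-1}\|^2.\tag{3.1}$$
> Otherwise replace $\tau_k$ by $\mu\tau_k$ and return to 3.a.
>
> **4.** Increase $k$ by one and return to 2.

The first trial lies in $[\tau_{k-1},\psi\tau_{k-1}]$, so it is one of the choices permitted in [7]. For $b_k=+\infty$ and $\varepsilon_k=0$ we recover [5, Algorithm 3.1].

The test printed in [7] measures $A^*(y^k-y^{k-1})$ in the $T$-norm. Under the eigenvalue assumptions made there, it implies (3.1) with another $\eta<1$, and it is passed whenever $\tau_k\tau_{k-1}$ is below a fixed constant. This section uses only these two properties of the test.

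Put $\tau_*=\min\{\tau_0,\eta\}/\psi$. Call an index $k$ *short* if $\tau_k\le\tau_*$, and *long* otherwise. The index $0$ is long.

**Lemma 3.1.** *Under Assumption 2.2 the linesearch terminates, and the following hold.*

*(i) $\tau_k\ge\min\{\tau_{k-1},\mu\eta^2/\tau_{k-1}\}$ and $\tau_k\ge c/b_k$.*

*(ii) A run of consecutive short indices following a long index $j$ has length at most $C\log(2+\tau_j)$. The sum of $\sqrt{\tau_k}$ over the run is at most $C$.*

*(iii) For $1\le k\le N$, we have $N-k+1\le C\big(b_N^2+\sum_{j=k}^N\tau_j^2\big)$.*

**Proof.** A rejected trial $\tau$ satisfies $\tau\tau_{k-1}>\eta^2\phi$. This gives termination and the first bound in (i). The second follows by induction.

If $k$ is short, the next trial is $\psi\tau_k$ and it is accepted. A run following $j$ thus starts at a stepsize of at least $\mu\eta^2/\tau_j$, grows geometrically, and stays below $\tau_*$. This proves (ii).

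A long index $j$ and the run following it account for at most $C\tau_j^2$ indices. A run at the beginning of $[k,N]$ accounts for at most $Cb_N^2$. This proves (iii). ∎

Equip $X\times Y$ with the norm $\|(x,y)\|_a^2=\|x\|^2/a+\|y\|^2$ and the corresponding inner product. Set
$$w_k=(x^k,y^k),\qquad u_k=(z^{k+1},y^{k-1}),\qquad \Delta_k=u_{k+1}-u_k.$$
The next lemma is a form of the energy inequality of [5, 7]. Its constant $c_0$ does not depend on the ratio of successive stepsizes.

**Lemma 3.2.** *Let $c_0=(1-\eta)/4$, $K=1/a$ and $e_k=3\tau_k\varepsilon_k$. Under Assumption 2.2, for all $w\in\operatorname{dom}f\times\operatorname{dom}g$,*
$$\tau_k\Phi(w_k,w)\le\langle\Delta_k,w-u_k\rangle_a-(\tfrac12+c_0)\|\Delta_k\|_a^2+e_k\qquad(k\ge1),\tag{3.2}$$
$$\|w_k-u_k\|_a\le K(\|\Delta_{k-1}\|_a+\|\Delta_k\|_a)\qquad(k\ge2).\tag{3.3}$$
*Moreover, $\sum_k\|\Delta_k\|_a^2\le C$, and $\|x^k-\bar x\|$, $\|z^k-\bar x\|$, $\|y^k-\bar y\|$ are at most $C$.*

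**Proof.** Definition 2.1 gives, for all $x$ and $y$,
$$\tau_k[f(x^{k+1})-f(x)+\langle A^*y^k,x^{k+1}-x\rangle]\le\langle x^{k+1}-z^{k+1},x-x^{k+1}\rangle+\tau_k\varepsilon_{k+1},\tag{3.4}$$
$$\tau_k[g(y^k)-g(y)-\langle Ax^k,y^k-y\rangle]\le\langle y^k-y^{k-1},y-y^k\rangle+\tau_k\varepsilon_k.\tag{3.5}$$
Write $\theta=\tau_k/\tau_{k-1}$, $s=x^k-z^{k+1}$, $t=x^{k+1}-x^k$ and $v=y^k-y^{k-1}$. Then $x^k-z^k=\phi s$ and $\Delta_k=(a(s+t),v)$. Take (3.4) at index $k-1$ with $x=x^{k+1}$, multiply it by $\theta$, and add (3.4) and (3.5). We obtain
$$\tau_k\Phi(w_k,w)\le\langle\Delta_k,w-u_k\rangle_a-\|s+t\|^2-\|v\|^2+\phi\theta\langle s,t\rangle-\tau_k\langle A^*v,t\rangle+e_k.$$
By (3.1), $\tau_k|\langle A^*v,t\rangle|\le\frac\eta2(\phi\theta\|t\|^2+\|v\|^2)$. Also $\phi\theta\le\phi\psi=2-a$ and
$$\langle s,t\rangle+\tfrac\eta2\|t\|^2=\tfrac12\big(\|s+t\|^2-\|s\|^2-(1-\eta)\|t\|^2\big)\le\tfrac{1+\eta}4\|s+t\|^2.$$
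The resulting coefficients of $\|s+t\|^2$ and $\|v\|^2$ are at most $-\frac a2-(2-a)c_0$ and $-\frac12-2c_0$. This proves (3.2). Inequality (3.3) follows from $s=\frac{1-a}a(z^{k+1}-z^k)$.

Taking $w=\bar w$ in (3.2) gives
$$\tfrac12\|u_{k+1}-\bar w\|_a^2+c_0\|\Delta_k\|_a^2\le\tfrac12\|u_k-\bar w\|_a^2+e_k,$$
and $\sum e_k\le3$. It remains to bound $\|u_1-\bar w\|_a$. From (3.4) at $k=0$ and $-A^*\bar y\in\partial f(\bar x)$ we get $\|x^1-\bar x\|^2\le(1+\tau_0)\|x^1-\bar x\|+1$, which suffices. ∎

### 3.2 One residual controls the later ones

The following proposition is the main tool. It uses no property of the algorithm beyond (3.2) and (3.3), and it places no restriction on the stepsizes. The vector $\Delta_k/\tau_k$ plays the role of the residual.

**Proposition 3.3.** *Let $\Phi$ be a real antisymmetric function on the square of a convex subset of a Euclidean space, convex in its first argument. Suppose that (3.2) and (3.3) hold at the indices $k,\dots,N$, with arbitrary $\tau_j>0$ and $e_j\ge0$. Put $s=\sum_{j=k}^N\tau_j^2$. Then, in the norm of that space,*
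$$\sum_{j=k+1}^N\|\Delta_j\|^2\le C_0\Big[\frac{s}{\tau_k^2}\big(\|\Delta_{k-1}\|^2+\|\Delta_k\|^2+e_k\big)+\sum_{j=k+1}^Ne_j\Big],\tag{3.6}$$
*where $C_0\ge1$ depends only on $c_0$ and $K$.*

**Proof.** Fix $\sigma\in(0,1)$ with $200\sigma^2(2K+1)^2\le c_0$. Put $\ell=\sqrt s/\sigma$ and $\alpha_j=\tau_j/\ell$, so that $\sum_{j=k}^N\alpha_j^2=\sigma^2$. We compare the iterates with their moving average over a time of order $\ell$. Start from
$$v_{k+1}=w_k,\qquad p_{k+1}=\Delta_k/\alpha_k,\qquad q_{k+1}=\tfrac12\|p_{k+1}\|^2+e_k/\alpha_k,$$
and for $k<j\le N$ define
$$v_{j+1}=(1-\alpha_j)v_j+\alpha_jw_j,\qquad p_{j+1}=(1-\alpha_j)p_j+\Delta_j,$$
$$q_{j+1}=(1-\alpha_j)(q_j+\langle p_j,\Delta_j\rangle)+\tfrac12\|\Delta_j\|^2+e_j.$$
We claim that, for all $w$,
$$\ell\,\Phi(v_j,w)\le\langle p_j,w-u_j\rangle+q_j,\qquad q_j\ge\tfrac12\|p_j\|^2.\tag{3.7}$$
For $j=k+1$ this follows from (3.2) and $\alpha_k<1$. To propagate the first inequality, multiply it by $1-\alpha_j$, add (3.2), and use convexity. The second propagates because
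$$q_{j+1}\ge\tfrac{1-\alpha_j}2\|p_j+\Delta_j\|^2+\tfrac{\alpha_j}2\|\Delta_j\|^2\ge\tfrac12\|p_{j+1}\|^2.$$

Set $h_j=w_j-u_j$ and $r_j=v_j-u_j+p_j$. The recursions give
$$r_{j+1}=(1-\alpha_j)r_j+\alpha_jh_j.\tag{3.8}$$
Add (3.2) at $w=v_j$ to $\alpha_j$ times the first inequality of (3.7) at $w=w_j$. The left-hand sides cancel by antisymmetry, so
$$0\le\langle\Delta_j,r_j-p_j\rangle-(\tfrac12+c_0)\|\Delta_j\|^2+e_j+\alpha_j\langle p_j,h_j\rangle+\alpha_jq_j.$$
By the definition of $q_{j+1}$, this becomes
$$q_{j+1}-q_j+c_0\|\Delta_j\|^2\le\langle\Delta_j,r_j\rangle+\alpha_j\langle p_j,h_j-\Delta_j\rangle+2e_j.\tag{3.9}$$
The first term on the right telescopes up to terms carrying a factor $\alpha_j$:
$$\langle\Delta_j,r_j\rangle=\langle p_{j+1},r_{j+1}\rangle-\langle p_j,r_j\rangle+\alpha_j\langle p_{j+1},r_j-h_j\rangle+\alpha_j\langle p_j,r_j\rangle.$$

With all sums taken over $k<j\le N$, let
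$$E=\sum\|\Delta_j\|^2,\qquad B=q_{k+1}+2\sum e_j,\qquad H=\|r_{k+1}\|+\sum\alpha_j(\|h_j\|+\|\Delta_j\|),$$
and let $p=\max_{k<j\le N+1}\|p_j\|$. By (3.8), $\|r_{j+1}\|+\alpha_j\|r_j\|\le\|r_j\|+\alpha_j\|h_j\|$. Hence $\max_j\|r_j\|\le H$ and $\sum\alpha_j\|r_j\|\le H$. Summing (3.9) up to an arbitrary index and using (3.7), we find
$$\max\{\tfrac12p^2,\ c_0E\}\le B+5pH\le B+\tfrac14p^2+25H^2.$$
It follows that $c_0E\le2B+50H^2$.

The Cauchy–Schwarz inequality and (3.3) give
$$H\le\|r_{k+1}\|+K\|\Delta_k\|+\sigma(2K+1)\sqrt E.$$
By the choice of $\sigma$,
$$\tfrac{c_0}2E\le2B+100(\|r_{k+1}\|+K\|\Delta_k\|)^2.$$
Finally, $\|r_{k+1}\|\le\|h_k\|+\|\Delta_k\|/\alpha_k$ and $1\le\alpha_k^{-1}\le\alpha_k^{-2}=s/(\sigma^2\tau_k^2)$. Together with (3.3), these bounds give (3.6). ∎

### 3.3 Nonergodic convergence rate

**Lemma 3.4.** *There is $\kappa\in(0,\frac14]$, depending only on $\phi$ and $\eta$, such that under Assumption 2.2*
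$$\|\Delta_N\|_a\le C(b_N^2/N)^\kappa\qquad\text{for all }N\ge1.$$

**Proof.** We may suppose that $b_N<\infty$. For $t\ge b_N^2$, let $k(t)$ be the least $k\ge1$ with $\sum_{j=k}^N\tau_j^2\le t$. Then $k(t)\le N$. Put
$$E(t)=\sum_{j=k(t)}^N\|\Delta_j\|_a^2,\qquad F(t)=\sum_{j=k(t)}^Ne_j.$$
By Lemma 3.1(iii), these sums have at most $Ct$ terms. There is thus $c_1>0$ such that $k(t)\ge N/2+1$ whenever $t\le c_1N$. Assumption 2.2 gives $\varepsilon_j\le1/(\tau_0j)$. For such $t$, the Cauchy–Schwarz inequality therefore yields $F(t)\le C_1t/N$.

Let $b_N^2\le t\le c_1N/4$ and $J=\{k:k(4t)<k<k(t)\}$. By minimality of $k(4t)$,
$$\sum_{k\in J}\tau_k^2\ge4t-2b_N^2-t\ge t.$$
For $k\in J$, the left side of (3.6) is at least $E(t)$, and $s\le4t$. Multiply (3.6) by $\tau_k^2$ and sum over $J$. This gives
$$E(t)\le8C_0\big(E(4t)-E(t)+F(4t)\big).$$
Let $\vartheta=8C_0/(1+8C_0)\ge\frac12$. The function $\widetilde E(t)=E(t)+4C_1t/N$ then satisfies $\widetilde E(t)\le\vartheta\widetilde E(4t)$.

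Iterate this inequality from $t=b_N^2$ for as long as it applies. Since $E\le C$, we obtain
$$\|\Delta_N\|_a^2\le E(b_N^2)\le C(b_N^2/N)^{2\kappa},\qquad\kappa=\tfrac12\log_4(1/\vartheta).$$
If $b_N^2>c_1N/4$, the same bound follows directly from Lemma 3.2. ∎

Dividing this estimate by $\tau_N$ would lose a factor $b_N$, because the linesearch can follow a very large step by a very small one. The next proof avoids that loss.

**Theorem 3.5.** *Under Assumption 2.2, the iterates of Algorithm 1 satisfy*
$$\operatorname{Gap}(x^N,y^N)\le C\Big(\frac{b_N}{\sqrt N}\Big)^{\kappa}\qquad\text{whenever }b_N\le\sqrt N.$$
*In particular, every constant cap gives the rate $O(N^{-\kappa/2})$.*

**Proof.** Let $B_X$ and $B_Y$ be closed balls centred at $\bar x$ and $\bar y$, of a common diameter $M\in[2,C]$, that contain all the iterates. Define
$$P(x,y)=\max_{x'\in B_X}\{f(x)-f(x')+\langle A(x-x'),y\rangle\},$$
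$$D(x,y)=\max_{y'\in B_Y}\{g(y)-g(y')+\langle Ax,y'-y\rangle\}.$$
On $B_X\times B_Y$ both functions are nonnegative, and $\operatorname{Gap}\le P+D$. Where they are finite, $P$ is $M$-Lipschitz in $y$ and $D$ is $M$-Lipschitz in $x$.

Let $\underline\tau=\min_{k\le N}\tau_k\ge c/\sqrt N$ and
$$\widehat P(z,y)=\min_{x\in B_X}\{P(x,y)+\|x-z\|^2/(2\underline\tau)\}.$$
This function is convex in $z$ and $M$-Lipschitz in $y$, and $0\le\widehat P\le P$ on $B_X\times B_Y$. Write $\xi_k=\|x^{k+1}-z^{k+1}\|$ and $\zeta_k=\|y^k-y^{k-1}\|$. For $k\le N$, inequalities (3.4) and (3.5) imply
$$P(x^{k+1},y^k)\le\min\Big\{\widehat P(z^{k+1},y^k)-\frac{\xi_k^2}{2\tau_k},\ \frac{M\xi_k}{\tau_k}\Big\}+\varepsilon_{k+1},\tag{3.10}$$
$$D(x^k,y^k)\le\min\Big\{D(x^k,y^{k-1})-\frac{\zeta_k^2}{\tau_k},\ \frac{M\zeta_k}{\tau_k}\Big\}+\varepsilon_k.\tag{3.11}$$
The second entries of the minima show that $\operatorname{Gap}(w_N)\le C\sqrt N$, so we may assume that $N$ is large. They also show that
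$$\Gamma_k:=\widehat P(z^{k+1},y^{k-1})+D(x^k,y^{k-1})+M\xi_{k-1}\le C\sqrt N\qquad(2\le k\le N).$$

Let $\rho=(b_N^2/N)^\kappa$, so that $cN^{-1/4}\le\rho\le1$. By Lemma 3.4, $\xi_k,\zeta_k\le C\rho$ for $N/4\le k\le N$. Convexity and $\|x^{k+1}-x^k\|\le\xi_k+\xi_{k-1}$ give
$$\Gamma_{k+1}\le(1-a)\widehat P(z^{k+1},y^k)+aP(x^{k+1},y^k)+D(x^k,y^k)+M\xi_{k-1}+2M\xi_k.$$
Let $N/2\le k<N$. Using the first entries in (3.10) and (3.11), we get
$$\begin{aligned}\Gamma_{k+1}&\le\Gamma_k+\Big(2M\xi_k-\frac{a\xi_k^2}{2\tau_k}\Big)+\Big(M\zeta_k-\frac{\zeta_k^2}{\tau_k}\Big)+2\varepsilon_k\\&\le\Gamma_k+C\min\{\rho,\tau_k\}+C/N.\end{aligned}$$
Since $\min\{\rho,\tau_k\}\le\sqrt{\rho\tau_k}$, Lemma 3.1(ii) shows that a run of short indices increases $\Gamma$ by at most $C\sqrt\rho+C(\log N)/N\le C\sqrt\rho$. At a long index, the second entries give
$$\Gamma_{k+1}\le(1-a)\Gamma_k+C\rho.$$

By Lemma 3.1(ii), the interval $[N/2,N-2]$ contains at least $cN/\log N$ long indices. Consequently
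$$\Gamma_{N-1}+\Gamma_N\le C\sqrt N(1-a)^{cN/\log N}+C\sqrt\rho\le C\sqrt\rho.$$
One more application of (3.10) and (3.11) gives $\operatorname{Gap}(w_N)\le\Gamma_{N-1}+\Gamma_N+C\rho$, and the theorem follows. ∎

## 4 Worst-case examples

All proximal steps in this section are exact. We write $\iota_{\mathcal C}$ for the indicator function of a set $\mathcal C$.

If $f$ and $g$ are indicator functions, dilating their domains and the starting point dilates every iterate and leaves the stepsizes unchanged. For such examples it is enough to prove $\|(x^0,y^0)-\bar w\|\le C$, since a fixed dilation then enforces Assumption 2.2.

### 4.1 Uncapped case

**Theorem 4.1.** *Let $b_k=+\infty$ for all $k$. For every sufficiently large $N$ there is a linear program with $X=\mathbb R^2$ and $Y=\mathbb R$, satisfying Assumption 2.2, for which*
$$G(x^N,y^N)\ge(\psi-1)/16.$$

**Proof.** Let $\mathcal C=\{x:x_2\ge0,\ x_2\ge x_1-\frac12\}$. Take
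$$f(x)=-\omega x_1+\iota_{\mathcal C}(x),\qquad Ax=x_2,\qquad g=0,$$
and start at the origin. For $0<\omega\le\frac14$, the pair $\bar x=(\frac12,0)$, $\bar y=\frac12$ is a saddle point, and $G(x,y)\ge x_2/4$ for $x\in\mathcal C$.

As long as $x_2^k=0$, the dual variable stays at zero and every trial is accepted. Thus $\tau_k=\psi^k\tau_0$, and $x^k$ is the projection onto $\mathcal C$ of $(\omega t_k,0)$, where
$$t_k=\tau_{k-1}+a\sum_{j=0}^{k-2}\tau_j,\qquad t_{k+1}\ge\psi t_k.$$
Choose $\omega=1/(2t_{N-1})$. Then $x_2^k=0$ for $k<N$, whereas $x_2^N=\frac12(\omega t_N-\frac12)\ge(\psi-1)/4$. ∎

In this example $\tau_N\le C\psi^{-N}$. The stepsizes therefore have no uniform lower bound of the kind stated in [7, Lemma 3.1(ii)], which is why Section 3 treats short indices separately.

The example also applies to the method of [11] with its largest trial stepsizes. There $t_k=\sum_{j<k}\tau_j$, and $\psi$ is replaced by $\sqrt2$.

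### 4.2 General caps

To reach the threshold $\sqrt N$, we keep a bounded trajectory moving at speed about $N^{-1/2}$ for almost $N$ iterations. The dual variable then stops, the stepsizes grow, and the primal variable overshoots as above.

**Theorem 4.2.** *For every sequence of caps and every sufficiently large $N$, there is a problem satisfying Assumption 2.2 for which*
$$G(x^N,y^N)\ge c\min\{1,\ b_{\lfloor N/2\rfloor}/\sqrt N\}.$$

**Proof.** Put
$$b=\min\{b_{\lfloor N/2\rfloor},\sqrt N\},\qquad n=N-1-d-\lceil\log_\psi(1+b)\rceil,\qquad\omega=\gamma/\sqrt N.$$
We will fix, in this order, a small $\sigma>0$, a large integer $d$ and a small $\gamma>0$, all independent of $N$ and of the caps. For large $N$ we have $n\ge N/2$.

*Step 1: the stepsizes.* For $k\le n$, define $\tau_k$ by Step 3 of Algorithm 1, with (3.1) replaced by $\tau_k\tau_{k-1}\le\eta^2\phi$. Then $\tau_k^2\le\psi\eta^2\phi$ and $\tau_k\ge\min\{\tau_{k-1},\mu\eta^2/\tau_{k-1}\}$ for $1\le k\le n$. Hence $c\le\tau_k\le C$ for $k\le n$.

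For $n<k<N$, set $\tau_k=\min\{\psi\tau_{k-1},b_k\}$. These stepsizes are nondecreasing, and
$$\tau_{N-1}\ge cb,\qquad\sum_{k=n}^{N-1}\tau_k\le C\psi^d\sqrt N.\tag{4.1}$$

*Step 2: a slowly rotating trajectory.* Let $\mathcal H$ be the space of real functions of $s\in\{1/m,2/m,\dots,1\}$, with the averaged inner product. Let $B$ be multiplication by $\omega s$ on $\mathcal H^2$. With $f=g=0$ and the operator $B$, the iteration reads
$$x^k=z^{k+1}-(1-a)\tau_{k-1}By^{k-1},\qquad y^k=y^{k-1}+\tau_kBx^k,\qquad z^{k+2}=z^{k+1}-a\tau_kBy^k.$$
In the coordinates $(z/\sqrt a,y)$ and for $k\le n$, the map $u_k\mapsto u_{k+1}$ differs by $O(\omega^2)$ from the rotation through the angle $\sqrt a\,\tau_k\omega s$. It is therefore invertible. Choose the starting point so that
$$z^{n+2}=z_*:=\sqrt a\,(\tfrac14,\sigma),\qquad y^n=y_*:=(1,-\tfrac\sigma4).$$

Define
$$U_\theta=\cos s\theta-\tfrac14\sin s\theta,\qquad V_\theta=\tfrac14\cos s\theta+\sin s\theta,\qquad\theta_j=\sqrt a\,\omega\sum_{i=j+1}^n\tau_i.$$
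Composing the inverse maps gives, for $0\le j\le n$,
$$z^{j+2}=\sqrt a\,(V_{\theta_j},\sigma U_{\theta_j})+O(\gamma\min\{1,\theta_j\}),\qquad y^j=(U_{\theta_j},-\sigma V_{\theta_j})+O(\gamma\min\{1,\theta_j\}).\tag{4.2}$$
Indeed, the accumulated error is $O((n-j)\omega^2)$, and $(n-j)\omega^2\le\min\{\gamma^2,C\omega\theta_j\}$. In particular, $y^0$ and $x^0=z^2+a\tau_0By^0$ are bounded. Since $U_\theta^2+V_\theta^2\ge1$, we also have $x^k\ne0$ for $1\le k\le n$ when $\gamma$ is small.

For sufficiently large $m$,
$$\langle s,1-U_\theta\rangle\ge c\min\{1,\theta\}\qquad(0\le\theta\le\theta_0).\tag{4.3}$$
To see this, consider the limiting integral $\int_0^1s(1-\cos s\theta+\frac14\sin s\theta)\,ds$. After division by $\theta$, it extends to a positive continuous function on $[0,\pi]$. For $\theta\ge\pi$, the integral is at least $\frac12-\frac1\pi-\frac18>0$. The Riemann sums divided by $\theta$ converge uniformly on $(0,\theta_0]$, which proves (4.3).

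*Step 3: stopping the dual variable.* Let $\mathcal D=\operatorname{conv}\{0,y^0,\dots,y^n\}$. By (4.2) and (4.3),
$$\langle Bz_*,y_*-y^j\rangle\ge\omega(c-C\sigma^2-C\gamma)\min\{1,\theta_j\}.$$
Moreover, $\|y_*-y^j\|\le C\min\{1,\theta_j\}$ and $\langle Bz_*,y_*\rangle\ge\sqrt a\,\omega(1-\sigma^2)/8$. For small $\sigma$ and $\gamma$ it follows that
$$\langle Bz_*,y_*-y\rangle\ge c_2\omega\|y_*-y\|\qquad(y\in\mathcal D),$$
with a constant $c_2>0$. Since $\|B\|\le\omega$, the vector $Bx$ is normal to $\mathcal D$ at $y_*$ whenever $\|x-z_*\|\le c_2$.

Continue the primal recursion with $y^k=y_*$ for $n<k<N$. For $n<k\le N$ this gives $x^k=z_*-t_kBy_*$, where
$$t_{n+1}=(1-a)\tau_n,\qquad t_{k+1}-t_k=\tau_k-(1-a)\tau_{k-1}\in[a\tau_k,\tau_k].$$
By (4.1), $\|x^k-z_*\|\le C\psi^d\gamma\le c_2$ when $\gamma$ is small.

Let $\ell(x)$ be the inner product of $s$ with the second component of $x\in\mathcal H^2$. Then $\|\ell\|\le1$ and $\ell(z_*)>0$. For small $\gamma$, (4.2) and (4.3) give $\ell(z^{j+2})\le\ell(z_*)$. Hence $\ell(x^k)\le\ell(z_*)+C\omega$ for $k\le n$, with $C$ independent of $d$ and $\gamma$. For $k>n$,
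$$\ell(x^k)=\ell(z_*)+\tfrac14\sigma\omega t_k\langle s,s\rangle,\qquad\langle s,s\rangle\ge\tfrac13.$$
Since $t_{N-1}\ge cd$, a large $d$ ensures that $\lambda:=\ell(x^{N-1})=\max_{k<N}\ell(x^k)>0$. By (4.1),
$$\ell(x^N)-\lambda\ge c\,\omega\tau_{N-1}\ge cb/\sqrt N.\tag{4.4}$$

*Step 4: the problem.* Take primal variables $(x,x',x'')\in\mathcal H^2\times\mathbb R\times\mathcal H^2$ and dual variables $(y,y')\in\mathcal H^2\times\mathbb R$. Let $f$ be the indicator function of
$$\{x'\ge0,\quad x'\ge\ell(x)-\lambda,\quad x''=0\},$$
and put
$$g(y,y')=\iota_{\mathcal D}(y),\qquad A(x,x',x'')=\big(Bx+(I-B^2)^{1/2}x'',\ x'\big).$$
Then $AA^*=I$. The primal origin and the dual point $(0,1)$ form a saddle point, for which $G=x'$. Start the new variables at zero.

By induction, Algorithm 1 follows the prescribed trajectory for $k<N$, with $x'=y'=0$. For $k\le n$, the vector $Bx^k$ is not normal to $\mathcal D$ at $y^{k-1}$, because it is nonzero and points towards $y^k\in\mathcal D$. Every trial therefore moves the dual variable, and (3.1) reduces to the test of Step 1. For $n<k<N$, the dual variable stays at $y_*$ and the first trial is accepted.

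At iteration $N$, the primal projection gives $x'$ equal to the left side of (4.4) divided by $1+\|\ell\|^2\le2$. This proves the theorem. ∎

**Corollary 4.3.** *Fix the parameters and the caps. The supremum of $G(x^N,y^N)$ over all problems and runs satisfying Assumption 2.2 tends to zero if and only if $b_N=o(\sqrt N)$. The same holds for $\operatorname{Gap}$.*

**Proof.** Sufficiency is Theorem 3.5. If $b_n/\sqrt n$ is bounded away from zero along a subsequence, apply Theorem 4.2 with $N=2n$. ∎

### 4.3 Constant caps

In the last example, slow rotations hide an unstable component from the linesearch. That component in turn makes it possible to excite faster rotations, one time scale after another.

**Theorem 4.4.** *There is $\kappa'>0$, depending only on $\phi$ and $\eta$, with the following property. If $b_k=\tau_0\ge13$ for all $k$, then for every $N\ge4$ some problem satisfying Assumption 2.2 has*
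$$G(x^N,y^N)\ge cN^{-1/2+\kappa'}.$$

**Proof.** We construct a run with all stepsizes equal to $1$, indicator functions $f$ and $g$, and $\|A\|\le13$. Replacing $A$ by $A/\tau_0$ gives the same run with stepsizes $\tau_0$, and divides $G$ by $\tau_0$.

We prescribe $x^k,y^k$ for $0\le k\le N$. Let $f$ and $g$ be the indicator functions of $\operatorname{conv}\{0,x^0,\dots,x^N\}$ and $\operatorname{conv}\{0,y^0,\dots,y^N\}$. Set
$$p^k=z^k-x^k-A^*y^{k-1},\qquad q^k=y^{k-1}-y^k+Ax^k.$$
The prescribed points are the exact proximal points provided that, for $k\ge1$,
$$\langle p^k,x-x^k\rangle\le0,\qquad\langle q^k,y-y^k\rangle\le0\tag{4.5}$$
for $(x,y)=0$ and for $(x,y)=(x^j,y^j)$ with $j\ne k$. The spaces and the operator are orthogonal sums of the components described below.

Let $4^n\le N<4^{n+1}$. For $1\le i\le n$, *stage $i$* consists of the indices with $4^{i-1}\le N-k+1<4^i$. Thus the stages occur in the order $n,\dots,1$. With $\sigma\in(0,1]$ to be chosen, put
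$$\gamma=\eta^4a^2/500,\qquad V_i=(1+\sigma)^{n+1-i}4^{-n-1},\qquad\rho_{n+1}=1,\qquad\rho_i^2=4^i\sigma V_{i+1}\quad(i\le n).$$
Then $\sum_{l\ge i}4^{-l}\rho_l^2=V_i$. Define $r_k>0$ by $r_k^2=\gamma V_{i+1}$ in stage $i$, and by $r_k^2=\gamma V_{n+1}$ before stage $n$. We have $r_{k-1}\le r_k\le2r_{k-1}$.

*Step 1: the unstable component.* On $\mathbb R^{N+1}$ with orthonormal basis $\mathbf e_0,\dots,\mathbf e_N$, let $A\mathbf e_k=6(\mathbf e_k-\mathbf e_{k-1})$, where $\mathbf e_{-1}=0$. Take $x^k=y^k=r_k\mathbf e_k$. Since $z^k$ is a convex combination of $x^0,\dots,x^{k-1}$, we have, for $j\ne k$,
$$\langle p^k,x^k\rangle=6r_{k-1}r_k-r_k^2\ge2r_k^2,\qquad\langle p^k,x^j\rangle\le r_k^2,$$
$$\langle q^k,y^k\rangle=5r_k^2,\qquad\langle q^k,y^j\rangle\le0.$$
This component contributes at most $-r_k^2$ to each left side in (4.5).

*Step 2: the rotations.* For $1\le i\le n+1$, take primal and dual copies of $\mathbb C\cong\mathbb R^2$, coupled by multiplication by $\omega_i=\eta\sqrt a\,2^{-i}$. The unconstrained iteration acts on $(z^{k+1},y^k)$ through the matrix
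$$\begin{pmatrix}1&-a\omega_i\\ \omega_i&1-\omega_i^2\end{pmatrix}.$$
It has a nonreal eigenvalue $\lambda_i$ with eigenvector $(Z_i,1)$, and
$$|\lambda_i|^2=1-(1-a)\omega_i^2,\qquad|\lambda_i-1|=\eta a2^{-i},\qquad|Z_i|=\sqrt a.$$
In this component prescribe
$$(z^{k+1},y^k)=s_k\lambda_i^{k-N}(Z_i,1),\qquad x^0=z^1,\qquad x^k=\frac{z^{k+1}-(1-a)z^k}a\quad(k\ge1).$$
For $i=n+1$, take $s_k\equiv1$. For $i\le n$, let $s_k$ vanish before stage $i$, increase to $\rho_i$ by equal increments during that stage, and remain constant afterwards.

For $0\le N-k\le4^i$, Bernoulli's inequality gives $1\le|\lambda_i^{k-N}|\le2$. All points of this component therefore have modulus $O(\rho_i)$. Direct substitution gives
$$p^k=-(s_k-s_{k-1})\lambda_i^{k-N}Z_i/a,\qquad q^k=-(s_k-s_{k-1})\lambda_i^{k-N}(1-\omega_iZ_i/a).$$
These vectors vanish identically for $i=n+1$. For $i\le n$, they vanish outside stage $i$ and have modulus $O(4^{-i}\rho_i)$ inside it.

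Hence the rotations contribute nothing to (4.5) before stage $n$. In stage $i$ they contribute at most $C_24^{-i}\rho_i^2=C_2\sigma V_{i+1}$, where $C_2$ depends only on $\phi$. With $\sigma=\min\{1,\gamma/C_2\}$ this is at most $r_k^2$, and (4.5) follows from Step 1.

*Step 3: the gap.* Add one free dual coordinate $y'$, starting at zero, with coupling $y'\langle x,\mathbf e_N\rangle$. It remains zero for $k<N$ and equals $r_N$ at $k=N$, so the prescribed points are unaffected. The complete operator has norm at most $13$.

Since $\langle x,\mathbf e_N\rangle\ge0$ on $\operatorname{dom}f$, the point $x=0$, $y=0$, $y'=1$ is a saddle point. It lies within distance $C$ of the starting point, and
$$G(x^N,y^N)=r_N=\sqrt{\gamma V_2}\ge cN^{-1/2+\kappa'},\qquad\kappa'=\tfrac12\log_4(1+\sigma).$$

*Step 4: the linesearch.* Let $v$ be the part of $y^k-y^{k-1}$ in the rotating components. The rotations that have already reached their full amplitude give
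$$\|v\|^2\ge\eta^2a^2r_k^2/\gamma=500\,r_k^2/\eta^2.$$
The unstable component and $y'$ together contribute a vector of norm at most $(12\sqrt2+1)r_k\le18r_k$ to $A^*(y^k-y^{k-1})$. Since $\omega_i\le\eta/2$,
$$\|A^*(y^k-y^{k-1})\|^2\le\tfrac{\eta^2}4\|v\|^2+324\,r_k^2\le\eta^2\|v\|^2.$$
Thus every first trial passes (3.1), and the prescribed trajectory is the run of Algorithm 1. ∎

## 5 Conclusions

We have determined when IP-GRPDAL with capped trial stepsizes has a uniform nonergodic rate on convex problems: the caps must grow more slowly than $\sqrt k$. This answers the question of [7] positively for every constant cap, and negatively when the largest permitted trial is always taken. For the large constant caps of Theorem 4.4, the worst-case gap lies between constant multiples of $N^{-1/2+\kappa'}$ and $N^{-\kappa/2}$.

We have not determined the exact exponent. The examples depend on $N$, and those of Theorems 4.2 and 4.4 have growing dimension, so the threshold in a fixed dimension may differ. It also remains open whether Theorem 3.5 has an analogue for the linesearch of [11].
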